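\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\allowdisplaybreaks

\begin{document}

\title[The deep limit by a change of measure]{The deep limit of ResNets with shared weights\\ by a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We give a short proof of the theorem of Avelin and Nystr\"om that continuous time stochastic gradient descent for a ResNet with $N$ identical layers converges, at rate $N^{-1}$, to the one for the associated Neural ODE. The proof consists of one error estimate for the Euler scheme, Girsanov's theorem and H\"older's inequality. It uses no partial differential equations and needs weaker hypotheses. The original statement also contains two conditional estimates. We prove them with a constant depending on the radius of conditioning, show that they are false otherwise, and give a corrected form which is uniform in the radius.

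\medskip
\noindent 2020 MSC. Primary: 68T07, 60H10. Secondary: 65L20.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{ResNets and Neural ODEs}
A residual network \cite{He} with $N$ layers, all using the same weights $\theta\in\R^m$, sends an input $x\in\R^d$ to the last term of the recursion
\begin{equation}\label{resnet}
 x_{i+1}=x_i+\frac1N f_\theta(x_i),\quad i=0,\ldots,N-1,\qquad x_0=x.
\end{equation}
This is the Euler scheme for the Neural ODE \cite{CRBD}
\begin{equation}\label{ode}
 \dot x(t)=f_\theta(x(t)),\quad t\in[0,1],\qquad x(0)=x.
\end{equation}

\subsection*{Risk minimization and continuous SGD}
Each model is trained by minimizing a risk $V(\theta)$. A common idealization of stochastic gradient descent (SGD), see \cite{LTE}, is the diffusion
\begin{equation}\label{sgd}
 d\theta_t=-\nabla V(\theta_t)\,dt+\Sigma\,dW_t,\qquad t\in[0,T].
\end{equation}
Avelin and Nystr\"om \cite{AN} showed that the training of \eqref{resnet} converges to the training of \eqref{ode}. By their main result, \cite[Theorem 2.7]{AN}, the expected weights and the expected risks differ by $O(N^{-1})$.

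Their proof estimates the discretization errors of the trajectories and of their gradients, and then turns to the Fokker--Planck equations for the densities. These are related to symmetric semigroups by means of logarithmic Sobolev inequalities and uniqueness theorems. Weighted decay estimates are established, and are then used to justify an energy estimate for the difference of the densities.

\subsection*{Earlier work and novelty}
The deep limit has been studied at the level of minimizers in \cite{TVG}, and at the level of training in \cite{SAP,MWSB,Chizat,CCM,GR}. In these papers the weights vary from layer to layer and there is no Brownian noise. We know of no proof of \cite[Theorem 2.7]{AN} other than the original one.

Our observation is that the densities are not needed. The two drifts differ by $O(N^{-1})$ uniformly. Hence one process is obtained from the other by reweighting its paths with a factor $Z$ such that $\|Z-1\|_{L^2}=O(N^{-1})$, and the theorem follows from H\"older's inequality. The drift estimate in turn comes from a single Euler estimate, applied to the state and its gradient together. It might seem easier still to subtract the two equations \eqref{sgd} and use Gr\"onwall's lemma. That requires a one-sided Lipschitz bound on the drift, which the hypotheses do not give, see Section~\ref{ex:rough}.

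The tools are classical. Girsanov's theorem is a standard way to compare a Langevin diffusion with an approximation of it \cite{Dal,RRT}. Bounding a weak error by $\|Z-1\|_{L^2}$ is the usual $\chi^2$ inequality, see \cite[(2.24)]{DKPP}, and analytic comparison estimates for diffusions with different drifts can be found in \cite{BRS}. That the Euler scheme commutes with differentiation is also well known \cite[Section VI.4]{HLW}. Our contribution is to apply these tools to the present problem, and to correct the conditional estimates of \cite{AN}.

\subsection*{Overview of the paper}
Section~\ref{sec:results} contains the statements. The complete proof of the main result, Theorem~\ref{thm:main}, consists of Sections~\ref{sec:euler}, \ref{sec:sde} and~\ref{sec:proofmain}. In the remainder of Section~\ref{sec:proofs} we treat the conditional estimates and, for completeness, the other two theorems of \cite{AN}. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} some final comments.

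\section{Statement of main results}\label{sec:results}

We write $\|\cdot\|$ for Euclidean and operator norms, and $B_R$ for the open ball $B(0,R)$.

\begin{definition}\label{def:B}
Let $g:\R_+\to[1,\infty)$ be non-decreasing. A map $f_\theta(x):\R^m\times\R^d\to\R^d$, differentiable in $\theta$ and in $x$, belongs to $\mathcal B(g)$ if, for all $x,x',\theta,\theta'$,
\begin{equation}\label{class}
\begin{aligned}
 \|f_\theta(x)-f_{\theta'}(x)\|&\le \max\{g(\|\theta\|),g(\|\theta'\|)\}\,(1+\|x\|)\,\|\theta-\theta'\|,\\
 \|f_\theta(x)-f_\theta(x')\|&\le g(\|\theta\|)\,\|x-x'\|,\\
 \|\nabla_\theta f_\theta(x)-\nabla_\theta f_\theta(x')\|&\le g(\|\theta\|)\,(1+\max\{\|x\|,\|x'\|\})\,\|x-x'\|,\\
 \|\nabla_x f_\theta(x)-\nabla_x f_\theta(x')\|&\le g(\|\theta\|)\,\|x-x'\|.
\end{aligned}
\end{equation}
\end{definition}

Deleting the two summands $1$ gives the class $\mathcal A(g)$ of \cite{AN}. Thus $\mathcal A(g)\subset\mathcal B(g)$, and the larger class allows bias terms.

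Let $X^{(N)}=x_N$ and $X=x(1)$ be the outputs of \eqref{resnet} and \eqref{ode}, as functions of $(x,\theta)$. Fix a probability measure $\mu$ on $\R^d\times\R^d$ with finite moments of all orders, and put
\[
 L(\theta)=\int\|y-X\|^2\,d\mu(x,y),\qquad L^{(N)}(\theta)=\int\|y-X^{(N)}\|^2\,d\mu(x,y).
\]
For $\Lambda>0$, fix a smooth map $T_\Lambda:\R^m\to\R^m$ equal to $\theta$ on $B_\Lambda$ and to $2\Lambda\theta/\|\theta\|$ outside $B_{2\Lambda}$. Let $\gamma>0$, and let the regularizer $H:\R^m\to[0,\infty)$ be convex with
\begin{equation}\label{H}
 H(\theta)\le\lambda\|\theta\|^2\qquad\text{for }\|\theta\|\ge\rho_0.
\end{equation}
If $H$ is not differentiable, $\nabla H$ stands for a Borel choice of subgradient. The truncated risks are
\[
 \tR=L\circ T_\Lambda+\gamma H,\qquad \tR^{(N)}=L^{(N)}\circ T_\Lambda+\gamma H.
\]
Fix $T>0$ and an invertible matrix $\Sigma$. Let $\theta_t$ and $\theta^{(N)}_t$ solve \eqref{sgd} with $V=\tR$ and $V=\tR^{(N)}$ respectively, both with initial law $p_0$.

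The letter $c$ denotes positive constants, which may change from line to line. They may depend on $g,d,m,\Lambda,\gamma,\Sigma,T,\lambda,\rho_0$, on the radius $R_0$ below, and on the fixed data $\mu$, $T_\Lambda$, $f_0(0)$, which are left implicit in \cite{AN}. They never depend on $N$, $t$, or the radius $R$ in Theorem~\ref{thm:cond}.

\begin{theorem}\label{thm:main}
Let $f_\theta\in\mathcal B(g)$ and let $p_0$ be a probability measure supported in $B_{R_0}$. Then, for all $N\ge1$,
\begin{align}
 \sup_{t\in[0,T]}\bigl\|\E[\theta_t-\theta^{(N)}_t]\bigr\|&\le cN^{-1},\label{mainA}\\
 \sup_{t\in[0,T]}\bigl|\E[\tR(\theta_t)-\tR^{(N)}(\theta^{(N)}_t)]\bigr|&\le cN^{-1}.\label{mainB}
\end{align}
\end{theorem}

\begin{remark}
In \cite{AN} the law $p_0$ has a density, and the right-hand sides contain the factor $\|p_0\|_2$. Since $1=\int p_0\le|B_{R_0}|^{1/2}\|p_0\|_2$, this factor may be inserted in all our estimates. The lower bound $H(\theta)\ge\lambda^{-1}\|\theta\|^2$ assumed in \cite{AN} is not needed, so $\ell^1$ regularization and $H=0$ are included.
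\end{remark}

We turn to the conditional estimates. Let $(\varphi,\varphi^{(N)})$ be either $(\mathrm{id},\mathrm{id})$ or $(\tR,\tR^{(N)})$, and put
\[
 D_t(R)=\E[\varphi(\theta_t)\mid\theta_t\in B_R]-\E[\varphi^{(N)}(\theta^{(N)}_t)\mid\theta^{(N)}_t\in B_R].
\]
Then $D_t(\infty)$ is the error estimated in Theorem~\ref{thm:main}. The last part of \cite[Theorem 2.7]{AN} asserts that
\begin{equation}\label{printed}
 \sup_{t\in[0,T]}\|D_t(R)\|\le cN^{-1}e^{-R^2/T}\|p_0\|_2\qquad\text{for }R\ge2R_0.
\end{equation}
With $c$ independent of $R$ this is false. Letting $R\to\infty$ would give $D_t(\infty)=0$, and Section~\ref{ex:false} contains a counterexample for both choices of $\varphi$. The Gaussian factor belongs instead to the part of the error coming from outside $B_R$.

\begin{theorem}\label{thm:cond}
Under the assumptions of Theorem~\ref{thm:main}, let $\kappa=1/(16\|\Sigma\|^2)$. Then, for all $R\ge2R_0$ and $t\in[0,T]$,
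\begin{align}
 \bigl\|\E[(\varphi1_{B_R^c})(\theta_t)-(\varphi^{(N)}1_{B_R^c})(\theta^{(N)}_t)]\bigr\|&\le cN^{-1}e^{-\kappa R^2/T},\label{tail}\\
 \|D_t(R)-D_t(\infty)\|&\le cN^{-1}e^{-\kappa R^2/T}.\label{cond}
\end{align}
In particular $\|D_t(R)\|\le cN^{-1}$ uniformly in $R\ge2R_0$, and \eqref{printed} holds if its constant is allowed to depend on $R$.
\end{theorem}

The next two statements contain Theorems 2.11 and 2.5 of \cite{AN}. They are not used in the proofs of the results above. In both, the two processes have the same initial value and the same Wiener process.

\begin{theorem}\label{thm:msq}
If $f_\theta\in\mathcal B(g)$ and $\E\|\theta_0\|^2<\infty$, then
\[
 \E\Bigl[\sup_{t\in[0,T]}\|\theta_t-\theta_t^{(N)}\|^2\Bigr]\to0\qquad\text{as }N\to\infty.
\]
\end{theorem}

In the last theorem there is no truncation, and \eqref{H} is dropped.

\begin{theorem}\label{thm:pen}
Let $f_\theta\in\mathcal B(g)$ satisfy, for some polynomial $P$,
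\begin{equation}\label{plus}
 \|\nabla_\theta^2f_\theta(x)\|+\|\nabla_\theta\nabla_xf_\theta(x)\|\le g(\|\theta\|)P(\|x\|).
\end{equation}
There is a convex $H\ge0$, depending only on $g$, $P$ and the fixed data, such that $\Risk=L+H$ and all $\Risk^{(N)}=L^{(N)}+H$ are strictly convex. If $p_0$ has compact support, the corresponding solutions of \eqref{sgd} satisfy
\[
 \sup_{t\in[0,T]}\|\theta_t-\theta_t^{(N)}\|\to0\ \text{ a.s.},\qquad
 \E[\Risk(\theta_T)]<\infty,\qquad \E[\Risk^{(N)}(\theta^{(N)}_T)]<\infty.
\]
\end{theorem}

\section{ResNet and the Neural ODE: one error estimate}\label{sec:euler}

We apply the usual error analysis of the Euler scheme to the state and its gradient together. A weighted norm keeps the Lipschitz constant independent of the input $x$, so that the resulting bounds are polynomial in $x$.

\begin{lemma}\label{lem:euler}
Let $f_\theta\in\mathcal B(g)$, $r>0$ and $M=1+\|x\|$. Then $X$ and $X^{(N)}$ are differentiable in $\theta$, and for $\theta\in B_r$, with $c=c(g,r,f_0(0))$,
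\begin{align*}
 \|X\|+\|\nabla_\theta X\|+\|X^{(N)}\|+\|\nabla_\theta X^{(N)}\|&\le cM,\\
 \|X-X^{(N)}\|+\|\nabla_\theta X-\nabla_\theta X^{(N)}\|&\le cM^2N^{-1}.
\end{align*}
\end{lemma}

\begin{proof}
For $z=(v,J)\in\R^d\times\R^{d\times m}$ put $|z|=\|v\|+\|J\|$ and
\[
 F(z)=\bigl(f_\theta(v),\ \nabla_xf_\theta(v)J+\nabla_\theta f_\theta(v)\bigr).
\]
By the chain rule,\footnote{The map $f$ is jointly differentiable: the third line of \eqref{class} and the mean value inequality give $f_{\theta+\eta}(x+\xi)=f_{\theta+\eta}(x)+f_\theta(x+\xi)-f_\theta(x)+O(\|\eta\|\|\xi\|)$.} the pairs $z_i=(x_i,\nabla_\theta x_i)$ satisfy $z_{i+1}=z_i+F(z_i)/N$. They are therefore the Euler iterates for
\[
 \dot z(t)=F(z(t)),\qquad z(0)=(x,0).
\]
By \eqref{class}, $F$ is locally Lipschitz, $\|\nabla_xf_\theta\|\le c$, and $\|f_\theta(v)\|+\|\nabla_\theta f_\theta(v)\|\le c(1+\|v\|)$. Hence $|F(z)|\le c(1+|z|)$. Gr\"onwall's lemma, in its continuous and discrete forms, shows that $z(t)$ exists on $[0,1]$ and that all $z(t)$ and $z_i$ lie in a ball $K=\{|z|\le cM\}$.

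Now use the norm $|z|_*=M\|v\|+\|J\|$. For $z,z'\in K$ we have $|F(z)|_*\le cM^2$ and, by \eqref{class},
\begin{equation}\label{lip}
 |F(z)-F(z')|_*\le cM\|v-v'\|+c\|J-J'\|= c|z-z'|_*.
\end{equation}
Let $e_i=|z(i/N)-z_i|_*$. On $[i/N,(i+1)/N]$ we have $|z(t)-z_i|_*\le e_i+cM^2/N$, and so
\[
 e_{i+1}\le e_i+\int_{i/N}^{(i+1)/N}|F(z(t))-F(z_i)|_*\,dt\le\Bigl(1+\frac cN\Bigr)e_i+\frac{cM^2}{N^2}.
\]
As $e_0=0$, it follows that $|z(1)-z_N|\le e_N\le cM^2/N$.

Write $z(1)=(X,J)$. We have shown that $X^{(N)}\to X$ and $\nabla_\theta X^{(N)}\to J$ uniformly in $\theta\in B_r$. Hence $X$ is differentiable with $\nabla_\theta X=J$, and both estimates follow.
\end{proof}

\begin{lemma}\label{lem:loss}
On $B_r$, with $c$ depending also on $r$,
\[
 |L|+\|\nabla L\|\le c,\qquad |L-L^{(N)}|+\|\nabla L-\nabla L^{(N)}\|\le cN^{-1}.
\]
The same bounds hold on all of $\R^m$ for $L\circ T_\Lambda$ and $L^{(N)}\circ T_\Lambda$.
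\end{lemma}

\begin{proof}
By Lemma~\ref{lem:euler}, the integrand $\|y-X\|^2$ and its gradient $2(\nabla_\theta X)^{\top}(X-y)$ are bounded by $c(M+\|y\|)^2$. Each changes by at most $cM^2(M+\|y\|)/N$ when $X$ is replaced by $X^{(N)}$. These bounds are $\mu$-integrable, so we may differentiate under the integral, and the first claim follows. The second follows because $T_\Lambda$ and its derivative are bounded.
\end{proof}

\section{SDEs and change of measure}\label{sec:sde}

\subsection{Two classical facts}
We use the following results from \cite{KS}.

\smallskip
\noindent\textbf{(U)} \cite[Propositions 5.3.6 and 5.3.10]{KS}. If $b$ is Borel and of at most linear growth, then $d\theta_t=b(\theta_t)dt+\Sigma dW_t$ has a weak solution on $[0,T]$ for every initial law, and the joint law of the solution and $W$ is unique. (The statement there has $\Sigma=I$; apply it to $\Sigma^{-1}\theta_t$.)

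\smallskip
\noindent\textbf{(G)} Girsanov's theorem \cite[Theorem 3.5.1 and Corollary 3.5.13]{KS}. Let $u$ be progressively measurable with $\|u_t\|\le\epsilon$ for a constant $\epsilon$, and let
\[
 Z(u)=\exp\Bigl(\int_0^Tu_t\cdot dW_t-\frac12\int_0^T\|u_t\|^2dt\Bigr).
\]
Then $d\Q=Z(u)\,d\P$ is a probability measure which agrees with $\P$ on $\mathcal F_0$, and $W'_t=W_t-\int_0^tu_s\,ds$ is a Wiener process under $\Q$, for the same filtration $(\mathcal F_t)$.

\smallskip
Since $Z(u)^2\le e^{\epsilon^2T}Z(2u)$ and $\E Z(u)=\E Z(2u)=1$, we have
\begin{equation}\label{Z}
 \E[Z(u)^2]\le e^{\epsilon^2T},\qquad \E[(Z(u)-1)^2]\le e^{\epsilon^2T}-1.
\end{equation}

\subsection{Comparison of the two processes}
Convexity and \eqref{H} give $H(\theta)\le\lambda(\rho_0^2+\|\theta\|^2)$ everywhere. Moreover
\begin{equation}\label{subgrad}
 \nabla H(\theta)\cdot\xi\le H(\theta+\xi)-H(\theta)\le H(\theta+\xi).
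\end{equation}
Taking the supremum over $\|\xi\|=1+\|\theta\|$ gives $\|\nabla H(\theta)\|\le c(1+\|\theta\|)$. By Lemma~\ref{lem:loss}, both $V=\tR$ and $V=\tR^{(N)}$ therefore satisfy
\begin{equation}\label{growth}
 0\le V(\theta)\le c(1+\|\theta\|)^2,\qquad\|\nabla V(\theta)\|\le c(1+\|\theta\|).
\end{equation}
Thus (U) applies to both equations. Gr\"onwall's lemma gives, path by path,
\begin{equation}\label{path}
 \sup_{t\le T}\|\theta_t\|\le c\Bigl(1+\|\theta_0\|+\sup_{t\le T}\|W_t\|\Bigr),
\end{equation}
and the same for $\theta^{(N)}_t$. Below, $\theta_\bullet$ denotes the whole path on $[0,T]$.

\begin{lemma}\label{lem:change}
For any initial law, let $u_t=\Sigma^{-1}\nabla(\tR-\tR^{(N)})(\theta_t)$ and $Z=Z(u)$. Then $(\theta_\bullet,W')$ has under $\Q$ the law of $(\theta^{(N)}_\bullet,W)$, and
\[
 \|u_t\|\le cN^{-1},\qquad\|Z-1\|_{L^2(\P)}\le cN^{-1}.
\]
\end{lemma}

\begin{proof}
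The regularizer cancels in $\tR-\tR^{(N)}$, so the bounds follow from Lemma~\ref{lem:loss} and \eqref{Z}. Also
\[
 d\theta_t=-\nabla\tR(\theta_t)\,dt+\Sigma(u_t\,dt+dW'_t)=-\nabla\tR^{(N)}(\theta_t)\,dt+\Sigma\,dW'_t.
\]
The statement about the law now follows from (G) and (U).
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
Let $\varphi,\varphi^{(N)}$ be Borel functions, scalar or vector valued, such that $\varphi$ has polynomial growth and $\|\varphi-\varphi^{(N)}\|\le cN^{-1}$. By \eqref{path} we have $\|\varphi(\theta_t)\|_{L^4}\le c$, where $c$ now depends also on the growth bound of $\varphi$. For every Borel set $A\subset\R^m$ and $t\le T$, Lemma~\ref{lem:change} and H\"older's inequality give
\begin{equation}\label{key}
\begin{aligned}
 \bigl\|\E[(\varphi1_A)(\theta_t)&-(\varphi^{(N)}1_A)(\theta^{(N)}_t)]\bigr\|\\
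 &=\bigl\|\E\bigl[\bigl((1-Z)\varphi(\theta_t)+Z(\varphi-\varphi^{(N)})(\theta_t)\bigr)1_A(\theta_t)\bigr]\bigr\|\\
 &\le\bigl(\|Z-1\|_{L^2}\|\varphi(\theta_t)\|_{L^4}+cN^{-1}\|Z\|_{L^2}\bigr)\,\P(\theta_t\in A)^{1/4}\\
 &\le cN^{-1}\,\P(\theta_t\in A)^{1/4}.
\end{aligned}
\end{equation}
Take $A=\R^m$. The pair $(\mathrm{id},\mathrm{id})$ gives \eqref{mainA}. The pair $(\tR,\tR^{(N)})$ is admissible by \eqref{growth} and Lemma~\ref{lem:loss}, and gives \eqref{mainB}.\qed

\begin{remark}
The case $\varphi^{(N)}=\varphi$, $A=\R^m$ of \eqref{key} is the weak order one estimate \cite[Corollary 2.10]{AN}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:cond}}
We apply \eqref{key} with $A=B_R^c$. For this we need the following bounds, for $R\ge2R_0$ and $t\le T$:
\begin{equation}\label{prob}
 \P(\theta_t\notin B_R)\le ce^{-4\kappa R^2/T},\qquad \P(\theta_t\in B_R)\ge1/c.
\end{equation}
Their proofs apply verbatim to $\theta_t^{(N)}$.

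For the first, \eqref{subgrad} with $\xi=-\theta$ and Lemma~\ref{lem:loss} give $-\theta\cdot\nabla\tR(\theta)\le c(1+\|\theta\|)$. The function $\psi(\theta)=(1+\|\theta\|^2)^{1/2}$ has gradient $\theta/\psi(\theta)$ and bounded Hessian. It\^o's formula therefore yields $\|\theta_t\|\le\psi(\theta_t)\le c+Y_t$, where $Y$ is a continuous martingale with $Y_0=0$ and $\langle Y\rangle_t\le\|\Sigma\|^2T$. By the exponential martingale inequality,
\[
 \P(\|\theta_t\|\ge R)\le\exp\Bigl(-\frac{(R-c)_+^2}{2\|\Sigma\|^2T}\Bigr),
\]
and $(R-c)_+^2\ge R^2/2-c^2$ gives the claim.

For the second, use (G) with $u_t=\Sigma^{-1}(1_{B_{2R_0}}\nabla\tR)(\theta_t)$, which is bounded by $c$. Then $\theta_t=\theta_0+\Sigma W'_t$ until the process leaves $B_{2R_0}$. On the event $S=\{\sup_{t\le T}\|\Sigma W'_t\|<R_0\}$ it therefore never leaves. The Brownian probability $\Q(S)$ is positive and depends only on $\Sigma,T,R_0$. By Cauchy--Schwarz and \eqref{Z}, $\Q(S)^2\le c\,\P(S)$. This proves \eqref{prob}.

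Now \eqref{tail} follows from \eqref{key} and \eqref{prob}. To prove \eqref{cond}, put $\eta=e^{-\kappa R^2/T}$ and
\[
 a=\E[\varphi(\theta_t)],\qquad b=\E[(\varphi1_{B_R^c})(\theta_t)],\qquad s=\P(\theta_t\notin B_R),
\]
and define $a_N,b_N,s_N$ in the same way from $\varphi^{(N)}$ and $\theta_t^{(N)}$. Then
\[
 D_t(R)-D_t(\infty)=\frac{as-b}{1-s}-\frac{a_Ns_N-b_N}{1-s_N}.
\]
By \eqref{prob} and Cauchy--Schwarz, $\|a\|\le c$ and $\|b\|+s\le c\eta$. By \eqref{key}, used also for the pair $(1,1)$,
\[
 \|a-a_N\|\le cN^{-1},\qquad\|b-b_N\|+|s-s_N|\le c\eta N^{-1}.
\]
Hence the two numerators are bounded by $c\eta$ and differ by at most $c\eta/N$. The denominators are at least $1/c$ and differ by at most $c/N$. This gives \eqref{cond}, and the last assertion follows from Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:msq}}
The statement refers to solutions driven by a given Wiener process, so we first note that these exist. For bounded Borel drift and constant invertible $\Sigma$, pathwise uniqueness holds by Veretennikov's theorem \cite{Ver}. By stopping, it holds for drifts satisfying \eqref{growth}. By (U) and the Yamada--Watanabe theorem \cite[Corollary 5.3.23]{KS}, the solutions are strong. In particular $\theta_\bullet$ is a measurable function of $(\theta_0,W)$.

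We now imitate the usual proof that translations are continuous in $L^1$. Let $\mathcal C=C([0,T];\R^m)$, with the metric $\delta(\omega,\omega')=\min\{1,\|\omega-\omega'\|_\infty\}$, and let $\epsilon>0$. There is a Lipschitz map $\Psi:\R^m\times\mathcal C\to\mathcal C$ such that
\[
 \E\,\delta(\theta_\bullet,\Psi(\theta_0,W))\le\epsilon.
\]
Indeed, a measurable map into the separable space $\mathcal C$ can be approximated in probability by simple maps, and the indicator of a Borel set by Lipschitz functions. By Lemma~\ref{lem:change}, and since $\|W-W'\|_\infty\le c/N$,
\[
 \E\,\delta(\theta^{(N)}_\bullet,\Psi(\theta_0,W))=\E[Z\,\delta(\theta_\bullet,\Psi(\theta_0,W'))]\le\E|Z-1|+\epsilon+\frac cN\operatorname{Lip}(\Psi).
\]
Thus $\limsup_N\E\,\delta(\theta_\bullet,\theta_\bullet^{(N)})\le2\epsilon$, and so $\theta^{(N)}_\bullet\to\theta_\bullet$ uniformly in probability. The right-hand side of \eqref{path} is a square integrable majorant independent of $N$, and dominated convergence completes the proof.\qed

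\subsection{Proof of Theorem~\ref{thm:pen}}
We return to the proof of Lemma~\ref{lem:euler}. By \eqref{plus}, for $z\in K$ the map $\theta\mapsto F(z)$ is $cM^k$-Lipschitz on $B_r$ in the norm $|\cdot|_*$, where $c$ and $k$ depend also on $P$. By \eqref{lip}, the distances $e_i=|z_i(\theta)-z_i(\theta')|_*$ satisfy
\[
 e_{i+1}\le(1+c/N)e_i+cM^k\|\theta-\theta'\|/N,
\]
whence $e_N\le cM^k\|\theta-\theta'\|$. Integrating as in Lemma~\ref{lem:loss}, we obtain a continuous non-decreasing function $\ell\ge1$, independent of $N$, such that $\nabla L^{(N)}$ is bounded by $\ell(r)$ and $\ell(r)$-Lipschitz on $B_r$. The same then holds for its limit $\nabla L$.

Let $H(\theta)=h(\|\theta\|^2)$, where $h(0)=0$ and
\[
 \frac1{h'(s)}=\int_s^\infty\frac{e^{-q}}{\ell(1+\sqrt q)}\,dq.
\]
Then $h'(s)\ge\ell(1+\sqrt s)\ge1$ and $0\le h''(s)\le e^{-s}h'(s)^2$. From now on $h'$ and $h''$ are evaluated at $\|\theta\|^2$, and $V$ is $\Risk$ or $\Risk^{(N)}$. We have
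\[
 \nabla H=2h'\theta,\qquad\nabla^2H=2h'I+4h''\,\theta\otimes\theta\ge2h'I,
\]
while $\nabla(V-H)$ is bounded by $h'$ and $h'$-Lipschitz near $\theta$. Integration along segments gives
\begin{equation}\label{mono}
 (\nabla V(\theta)-\nabla V(\theta'))\cdot(\theta-\theta')\ge\|\theta-\theta'\|^2,
\end{equation}
so $V$ is strictly convex. It also gives $V-H\le c+\int_0^{\|\theta\|}h'(s^2)\,ds\le c+H$.

The drift is locally Lipschitz, so \eqref{sgd} has a unique strong solution up to explosion. The generator applied to $H$ satisfies
\[
 -\nabla V\cdot\nabla H+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2H)\le(h')^2\bigl(-4\|\theta\|^2+2\|\theta\|+c\bigr)\le c.
\]
Since $H\ge\|\theta\|^2$, It\^o's formula, stopping and Fatou's lemma show that there is no explosion and that $\E[H(\theta_T)]\le\E[H(\theta_0)]+cT$. The same holds for $\theta^{(N)}_T$. As $V\le c+2H$, both expected risks are finite.

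Finally, the noise cancels in $\Delta_t=\theta_t-\theta_t^{(N)}$. With $E_t=\|\nabla(L-L^{(N)})(\theta_t)\|$, inequality \eqref{mono} for $\Risk^{(N)}$ gives
\[
 \frac d{dt}\|\Delta_t\|^2\le-2\|\Delta_t\|^2+2\|\Delta_t\|E_t\le E_t^2.
\]
Almost every path of $\theta_t$ stays in some ball, which does not depend on $N$. By Lemma~\ref{lem:loss}, $\sup_{t\le T}\|\Delta_t\|=O(N^{-1})$ almost surely.\qed

\section{Examples}\label{sec:examples}

In this section $d=m=1$, $\mu=\delta_{(1,0)}$, $H(\theta)=\theta^2$, $\gamma=R_0=1$, $\Lambda>1$, and $p_0$ is uniform on $[1/4,1/2]$. Let $\chi$ be a smooth function with $\chi(x)=0$ for $x\le1/2$ and $\chi(x)=x$ for $x\ge1$. Then $|\chi(x)|+|\chi'(x)|\le C|x|$, and $\chi'$ and $\chi''$ are bounded. Consequently each $f_\theta$ below lies in $\mathcal A(g)$ with $g(s)=C(1+s)$ and $C$ large, and all hypotheses of \cite[Theorem 2.7]{AN} hold.

\subsection{Sharpness of the rate and failure of \eqref{printed}}\label{ex:false}
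Let $f_\theta(x)=\theta\chi(x)$. For $0<\theta<1$ the trajectories starting at $x=1$ stay in $[1,\infty)$, so
\[
 \tR(\theta)-\tR^{(N)}(\theta)=G_N(\theta):=e^{2\theta}-(1+\theta/N)^{2N}.
\]
Here $G_N>0$, $G_N'>0$, and $NG_N(\theta)\to\theta^2e^{2\theta}$ uniformly.

For the risks, $D_0(\infty)=\E[G_N(\theta_0)]$ is positive and of exact order $N^{-1}$. Thus \eqref{mainB} is sharp. For the weights, \eqref{sgd} and dominated convergence give, for fixed $N$,
\[
 D_t(\infty)=-t\,\E[G_N'(\theta_0)]+o(t)\qquad\text{as }t\to0,
\]
which is non-zero for small $t>0$. Since $D_t(R)\to D_t(\infty)$ as $R\to\infty$, the estimate \eqref{printed} with $c$ independent of $R$ fails in both cases.

\subsection{The Gaussian exponent}
Let $f_\theta(x)=x$. Both processes solve $d\theta_t=-2\theta_t\,dt+\Sigma\,dW_t$, and the risks differ by the constant $G_N(1)>0$. For the risks, the left-hand side of \eqref{tail} at $t=T$ is therefore
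\[
 G_N(1)\,\P(|\theta_T|\ge R)=\exp\Bigl(-\frac{(2+o(1))R^2}{\Sigma^2(1-e^{-4T})}\Bigr)\qquad\text{as }R\to\infty.
\]
Hence the constant $\kappa$ in \eqref{tail} must depend on $\Sigma$.

\subsection{Rough drifts}\label{ex:rough}
Let $f_\theta(x)=a(\theta)\chi(x)$, where $a\ge0$ is any bounded $C^1$ function with bounded derivative. Then $L(\theta)=e^{2a(\theta)}$, and $L'$ need not be Lipschitz, even from one side. Thus the Hessian bound stated in \cite[Lemma 3.4]{AN} requires an additional assumption such as \eqref{plus}. A proof of Theorem~\ref{thm:main} or~\ref{thm:msq} that relied on this bound would cover only part of $\mathcal A(g)$.

\section{Concluding remarks}\label{sec:conclusion}

The network enters the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:loss}. Any other discretization which approximates the truncated risk and its gradient uniformly within $\epsilon\le1$ gives the same conclusions, with $\epsilon$ in place of $N^{-1}$.

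The argument in \cite{AN} is written for $\Sigma=\sqrt2I$, where the diffusion is symmetric with respect to $e^{-V}d\theta$. The change of measure does not use this symmetry, and so it treats all invertible $\Sigma$ at once. On the other hand, the symmetric theory yields bounds on the densities with the weight $e^{\gamma H/4}$. These are recorded in \cite{AN} as by-products of the proof, and we have not reproved them.

\end{document}
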